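# Serial Dependence and the Resolution of the Fund Skill Distribution

Claude

*Autonomous unpublished manuscript*

JEL Classification: C14, C23, C58, G11.
Keywords: Mutual fund skill, error-in-variable bias, strong mixing, minimax lower bound

## ABSTRACT

We determine how accurately the distribution of fund alphas can be learned when every fund has its own unknown residual dynamics. We observe the benchmark-adjusted returns of $n$ independent funds over $T$ periods. Residuals are stationary, jointly sub-Gaussian, and strongly mixing at a given rate $e^{-\lambda(g)}$ that is at least polynomial. Under a fourth-moment bound on alphas, the minimax Wasserstein error has the exact order

$$\frac1{\sqrt n}+\frac1{\sqrt{T\log n}}+\frac1T\Big(1+\sum_{g=1}^T\frac1{\lambda(g)}\Big)^{1/2}.$$

The last term is a failure of identification: we construct two populations with different skill distributions and identical return distributions. It has order $\sqrt{\log T}/T$ under geometric mixing and $(T\log T)^{-1/2}$ under polynomial mixing of any order. The rate $1/T$ of serially independent returns survives if and only if $\sum_g1/\lambda(g)$ converges.

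## I Introduction

Estimated fund alphas are more dispersed than true alphas. Barras, Gagliardini, and Scaillet (2018; BGS hereafter) show that this Error-in-Variable (EIV) problem biases the estimated skill distribution by a term of order $1/T$. They allow residuals to be serially dependent, in a way that may differ across funds, and adjust for the bias with Newey-West variances. Their results for moments and proportions require $n=o(T^3)$.

How far can such an adjustment be pushed? Skill is the permanent part of a fund's return, and over a finite record serial dependence can imitate a permanent part. This limits what any estimator can do, even with infinitely many funds. We find that limit up to constants, for independent funds with stationary sub-Gaussian residuals and for every mixing rate $e^{-\lambda(g)}$ that is at least polynomial. It depends on the mixing rate through a single number,

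$$H_T=1+\sum_{g=1}^T\frac1{\lambda(g)}.\tag{1}$$

We have three findings. First, two populations can generate exactly the same returns although their skill distributions, and their proportions of skilled funds, differ by a multiple of $\sqrt{H_T}/T$. Second, this bound is attained, and we obtain the minimax rate for all $n$ and $T$. The optimal estimator needs neither long-run variances nor a reference model. Third, for smooth moments under mixing at rate $g^{-\gamma}$, the critical exponent in the growth condition on $n$ is $2+2\gamma$.

The closest sharp results concern independent Bernoulli trials. Tian, Kong, and Valiant (2017) obtain the Wasserstein rate $1/T$, and Vinayak et al. (2019) add the regime $(T\log n)^{-1/2}$. Lee and Kennedy (2026) obtain the rates for $s$-smooth densities, including an identification barrier $T^{-s}$. These barriers arise because a binomial sample reveals exactly $T$ moments. That description is not available under unknown dependence, and we show that the barrier moves even when dependence decays geometrically.

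In the panel literature, Okui and Yanagi (2019, 2020) allow heterogeneous mixing dynamics and use jackknife corrections. Jochmans and Weidner (2024) and Barras, Gagliardini, and Scaillet (2022) remove the leading bias analytically. These papers analyze particular estimators. To our knowledge, the optimal rate for the distribution under unknown mixing dynamics has not been determined before.

Several of our tools are borrowed:

- Oscillating alternatives are standard in deconvolution (Fan (1991)).
- Polynomial estimation around a pilot follows Han, Jiao, and Weissman (2018).
- The iteration for a reciprocal is Newton's (Schulz (1933)).
- Cantor-like arrangements of blocks appear in Merlevède, Peligrad, and Rio (2009).
- Our finitely dependent processes rest on the positivity of a hard-core partition function, as in Shearer (1985) and Scott and Sokal (2005).

Mixing slightly faster than geometric also plays a role in the large deviation theory of Bryc and Dembo (1996). The main new step here is Lemma 2, which writes the likelihood of an imaginary alpha as a combination of weakly dependent processes and controls the total weight.

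Section II states and discusses the results, and Section III concludes. All proofs are in the appendix.

## II The Resolution of the Skill Distribution

### A The Setting

#### A.1 Returns and Residuals

The benchmark-adjusted return of fund $i$ is

$$r_{i,t}=m_i+\varepsilon_{i,t},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{2}$$

where $m_i$ is its gross alpha. Each fund independently draws a pair $(m_i,P_i)$ from a population $\Pi$, and then a residual path from the law $P_i$. The dependence between $m_i$ and $P_i$ is unrestricted.

Let $\operatorname{mix}(g)$ be the strong mixing coefficient of a residual law. It is the supremum of $|P(E\cap F)-P(E)P(F)|$ over events $E$ determined by dates $t\le0$ and $F$ determined by dates $t\ge g$. Fix $\gamma>0$ and a nondecreasing sequence $\lambda(g)\in(0,\infty]$ with

$$\lambda(g)\ge\gamma\log(2g),\qquad g\ge1.\tag{3}$$

BGS do not quantify weak dependence. We do so as follows.

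**Assumption 1** *Each $P_i$ is strictly stationary with mean zero, and*

*(a) $\operatorname{mix}(g)\le e^{-\lambda(g)}$ for all $g\ge1$;*

*(b) $E\exp(\sum_ta_t\varepsilon_t)\le\exp(B^2\sum_ta_t^2/2)$ for every finite real sequence $(a_t)$.*

For example, a stationary Gaussian ARMA process satisfies the assumption for some $B$ and some $\lambda$ proportional to $g$.

#### A.2 The Skill Distribution

Let $\Phi$ be the cumulative distribution function (cdf) of $m_i$, and let $\phi$ be its density when it exists. The proportion of skilled funds is $\pi^+=1-\Phi(0)$.

The class $\mathcal M$ contains all populations that satisfy Assumption 1 and $E[m_i^4]\le B^4$. For an integer $s\ge0$, the subclass $\mathcal M_s$ also requires $\phi$ and its first $s$ derivatives to be bounded by $B$.

We take $B$ larger than a constant that depends only on $s$, so that the classes contain our examples. Unless stated otherwise, the positive constants $c$, $C$, and those implicit in $\asymp$ depend only on $(\gamma,B,s)$. Estimators may use $B$ and $\lambda$.

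### B Main Results

#### B.1 Observationally Equivalent Populations

**Proposition II.1** *Let $\delta_T=\sqrt{H_T}/T$. For every $T\ge1$ and $s\ge0$, there are populations $\Pi_+,\Pi_-\in\mathcal M_s$ that give the same law to $(r_{i,1},\dots,r_{i,T})$ and satisfy*

$$\int|\Phi_+-\Phi_-|\ge c\,\delta_T^{s+1},\qquad|\Phi_+(0)-\Phi_-(0)|\ge c\,\delta_T^{s+1},\qquad|\phi_+(0)-\phi_-(0)|\ge c\,\delta_T^{s}.$$

*All their residual processes are finitely dependent. They satisfy Assumption 1(a) in the stronger $\psi$-mixing form $|P(E\cap F)-P(E)P(F)|\le e^{-\lambda(g)}P(E)P(F)$.*

Proof. See the appendix. ■

The two populations depend on $T$. The proposition therefore limits uniform accuracy, and it does not contradict asymptotic results for one fixed population.

#### B.2 The Minimax Rate

The integrated cdf error $\int|\hat\Phi-\Phi|$ is the Wasserstein distance when $\hat\Phi$ is a cdf. Define

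$$\delta_{n,T}=\frac1{\sqrt{T\log n}}+\frac{\sqrt{H_T}}T.$$

**Proposition II.2** *For all $n\ge2$ and $T\ge1$,*

$$\inf_{\hat\Phi}\sup_{\Pi\in\mathcal M}E\int|\hat\Phi-\Phi|\;\asymp\;\inf_{\hat\pi}\sup_{\Pi\in\mathcal M_0}E|\hat\pi-\pi^+|\;\asymp\;\frac1{\sqrt n}+\delta_{n,T},$$

*where the infima run over all estimators.*

Proof. See the appendix. ■

The upper bound uses only strong mixing, and the lower bound holds under $\psi$-mixing. The rate is therefore the same under $\beta$-, $\rho$-, and uniform mixing. Letting $n\to\infty$ also shows that $\delta_T$ is the order of the largest Wasserstein distance between two observationally equivalent populations in $\mathcal M$.

### C Analysis of the Bound

#### C.1 Magnitude of the Identification Barrier

**Table I. Order of the Smallest Worst-Case Error with Infinitely Many Funds**

| Bound on $\operatorname{mix}(g)$ | $H_T$ | $\delta_T$ |
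|---|---|---|
| $0$, or $\exp(-g^\beta)$ with $\beta>1$ | $1$ | $1/T$ |
| $\rho^g$ with $0<\rho<1$ | $\log T$ | $\sqrt{\log T}/T$ |
| $\exp(-g^\beta)$ with $0<\beta<1$ | $T^{1-\beta}$ | $T^{-(1+\beta)/2}$ |
| $(2g)^{-\gamma}$ with $\gamma>0$ | $T/\log T$ | $(T\log T)^{-1/2}$ |

With infinitely many funds, the unadjusted distribution of sample alphas has worst-case Wasserstein error of order $T^{-1/2}$. Under polynomial mixing, however large the exponent, no adjustment improves on it by more than a factor of order $\sqrt{\log T}$. Likewise, a density with two bounded derivatives cannot be estimated uniformly with an error of smaller order than $1/(T\log T)$. This is within a logarithm of the EIV term itself.

Under geometric mixing the possible gain is much larger, but it falls short of the gain under independence. In every row, the barrier dominates $(T\log n)^{-1/2}$ only when $\log n$ exceeds $T/H_T$. For smaller cross-sections, unknown serial dependence has no cost in rate.

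#### C.2 The Bias-Adjusted Estimator

The task is to estimate $f(m_i)$ with very little bias from the record of one fund, where $f$ is a kernel or a smoothed indicator with bandwidth $h$. Choose $k=2^J$ with $1\le k\le T/(160H_T)$, and set

$$L=\lfloor T/(4k)\rfloor,\qquad A=10B/\sqrt L,\qquad h=32A/k,\qquad g_j=\min\{g:\lambda(g)\ge40\cdot2^j\}.\tag{4}$$

Note that $h\asymp(kT)^{-1/2}$.

We arrange the dates in nested windows. A window of level $0$ is empty. A window of level $j+1$ consists, in order, of a window of level $j$, $g_j-1$ skipped dates, a block of $L$ dates, $g_j-1$ skipped dates, and a second window of level $j$.

Given a center $x$, each window carries a polynomial in a complex variable $z$:

$$M_0=1,\qquad M_{j+1}=M_j'+M_j''-M_j'\,(1-zY)\,M_j''.\tag{5}$$

Here $M_j'$ and $M_j''$ come from the two subwindows, and $Y=(\text{mean return in the middle block}-x)/A$.

We average the first $kL$ returns to get a pilot $\tilde m$, skip $g_J-1$ dates, and then place one window of level $J$. When the pilot is within $A$ of $x$, we estimate $f(m_i)$ by

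$$\hat f_x=\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}f(x+A/z)\,M_J(z)\,d\vartheta,\qquad z=e^{\mathrm i\vartheta}/32.\tag{6}$$

#### C.3 Why the Sum $H_T$ Appears

Equation (5) is Newton's iteration for $1/(1-z\mu)$, with $\mu=(m_i-x)/A$. Each step squares the error of the previous one, including the error caused by serial dependence. The many gaps at low levels can therefore be short. All the gaps together use at most $80kH_T$ dates, so $k$ can be as large as a multiple of $T/H_T$, which gives $h\asymp\delta_T$. If all gaps were as long as the last one, geometric mixing would only allow $k\asymp\sqrt T$ and $h\asymp T^{-3/4}$.

The lower bound reverses this count. A set of dates in $[1,T]$ cannot have many gaps at every scale. At a scale where it has few, weak dependence can reproduce its contribution to the likelihood at low cost.

### D Extensions

#### D.1 Smooth Densities

For $s\ge1$, the exponents in Proposition II.1 are attained when mixing is fast and the cross-section is large.

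**Proposition II.3** *Let $s\ge1$ and $\min\{\log n,T/H_T\}\ge320(s+1)\log(2T)$. Then*

$$\inf_{\hat\phi}\sup_{\mathcal M_s}E|\hat\phi-\phi(0)|\asymp\delta_{n,T}^{s},\qquad\inf_{\hat\pi}\sup_{\mathcal M_s}E|\hat\pi-\pi^+|\asymp\delta_{n,T}^{s+1}.$$

*The lower bounds hold for all $n\ge2$ and $T\ge1$.*

Proof. See the appendix. ■

The condition on $T/H_T$ holds for large $T$ whenever $\lambda(g)/\log g\to\infty$. Geometric mixing thus raises the density barrier from $T^{-s}$ to $T^{-s}(\log T)^{s/2}$.

#### D.2 Moments

Proposition VI.1 of BGS treats moments $E[F(m_i)]$ under the condition $n=o(T^3)$.

**Proposition II.4** *Let $\lambda(g)=\gamma\log(2g)$. Let $F$ have bounded derivatives of orders $2,\dots,p$, where $p\ge2+2\gamma$.*

*(i) There is an estimator $\hat F$ such that, for every $\epsilon>0$, $\sqrt n\,\big(\hat F-n^{-1}\sum_iF(m_i)\big)\to0$ in mean square, uniformly over $\mathcal M$, as $T\to\infty$ with $n\le T^{2+2\gamma-\epsilon}$.*

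*(ii) If $F$ is not affine, every estimator of $E[F(m_i)]$ has worst-case expected error over $\mathcal M$ of at least $c_FT^{-1-\gamma}$, for all $n$ and all large $T$.*

Proof. See the appendix. ■

The exponent $3$ can thus be raised when $\gamma>1/2$. When $\gamma<1/2$, no feasible estimator is uniformly root-$n$ consistent on the whole range $n=o(T^3)$.

#### D.3 Regression-Based Skill Measures

The regressions of BGS contain model (2) as a special case. It suffices to set the betas and the size coefficient to zero, and to draw factors and sizes independently of everything else. Our lower bounds therefore apply to both the gross alpha and the first-dollar alpha. We prove the upper bounds for model (2) only.

## III Conclusion

For independent funds with sub-Gaussian mixing residuals, the limit of EIV adjustment is set by the series $\sum_g1/\lambda(g)$. Unknown dynamics leave the rate under independence intact exactly when this series converges, and geometric mixing narrowly fails the test. The results concern rates. The constants in our estimator are too conservative for current mutual fund samples, and we have not addressed adaptation to an unknown $\lambda$.

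## IV Appendix

### A.1 Preliminaries

We write $H=H_T$, denote the standard normal density by $\varphi$, and usually drop the fund index. Condition (3) gives

$$H_G\le CG/\log(2G)\ \text{ for all }G\ge1,\qquad\text{and hence}\qquad T/H\ge c\log(2T).\tag{7}$$

We use four classical facts.

**(F1)** Suppose real variables $U$ and $V$ depend on dates $\le t$ and $\ge t+g$, respectively. Then $|\operatorname{Cov}(U,V)|\le8\operatorname{mix}(g)^{1-2/q}\|U\|_q\|V\|_q$ for $q>2$ (Hall and Heyde (1980, Corollary A.2)). For complex variables, $|EUV-EU\,EV|$ obeys the same bound with $32$ in place of $8$.

**(F2)** An entire function of exponential type at most one that is bounded by one on the real line satisfies $|f(z)|\le e^{|\operatorname{Im}z|}$ (Boas (1954, Theorem 6.2.4)).

**(F3)** On polynomials of degree at most $D$, the coefficient of $y^N$ is an integral against a signed measure on $[-y_0,y_0]$ with total variation at most $3^Dy_0^{-N}$. Indeed, by Bernstein's ellipse inequality, such a polynomial that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the unit disc. The claim follows from Cauchy's estimate, rescaling, and the Hahn-Banach and Riesz theorems.

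**(F4)** If two laws of the sample are within total variation distance $1/2$, every estimator has, under one of them, an expected error of at least a quarter of the distance between the two targets (Le Cam's two-point bound).

### A.2 A family of finitely dependent processes

Fix an integer $G\ge1$ with $\lambda(G)<\infty$. The *gaps* of a finite set $S\subset\mathbb Z$ are the differences between its consecutive elements. Cutting $S$ at all gaps larger than $G$ gives its *$G$-clusters*. The *hull* of a cluster is the smallest integer interval containing it.

**Lemma 1** *For each $G$-cluster $\Gamma$, let $a_\Gamma$ be a bounded real function of $(x_t)_{t\in\Gamma}$ that integrates to zero against $\varphi$ in each variable. Suppose this family is invariant under time shifts. Let $W_I$ be the sum of $a_\Gamma$ over the clusters with hull $I$, and suppose*

$$|W_I|\le\frac{e^{-\lambda(G)}}{36G^2}\,e^{-|I|/G}.$$

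*Then the functions*

$$Z_V=\sum_{S\subset V}\ \prod_{\Gamma\text{ a }G\text{-cluster of }S}a_\Gamma,\qquad V\subset\mathbb Z\text{ finite},$$

*are the marginal densities of a stationary $G$-dependent process, relative to independent standard normals. Its mean lies in $[-1,1]$. After centering, it satisfies Assumption 1, in the $\psi$-mixing form and with an absolute constant $B$.*

*Proof.* Put $\varrho=e^{-\lambda(G)}/(9G)$. Then $|W_I|\le\varrho e^{-|I|/G}/(4G)$ and $(1-\varrho)^{-1}\le e^{2\varrho}\le e^{1/(2G)}$. Empty intervals have $Z=1$.

*Positivity.* Separating the sets that contain $t$ gives

$$Z_{[a,t]}=Z_{[a,t-1]}+\sum_{t'=a}^tW_{[t',t]}\,Z_{[a,t'-G-1]}.$$

We claim that $|Z_{[a,t]}/Z_{[a,t-1]}-1|\le\varrho$. Suppose this holds at all dates before $t$, and let $\ell=t-t'+1$. Then $0<Z_{[a,t'-G-1]}/Z_{[a,t-1]}\le e^{(\ell+G)/(2G)}$. The relative change at $t$ is therefore at most

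$$\frac{\varrho}{4G}\,e^{1/2}\sum_{\ell\ge1}e^{-\ell/(2G)}\le\frac{e^{1/2}}2\varrho\le\varrho.$$

This proves the claim. By symmetry, the same bound holds when a date is added on the left.

*Consistency.* Integrating out $x_t$ removes exactly the terms with $t\in S$. The densities are thus consistent, and they define a stationary process. If $V_2$ starts more than $G$ dates after $V_1$ ends, then $Z_{V_1\cup V_2}=Z_{V_1}Z_{V_2}$. This is $G$-dependence.

*Mixing.* Let $a\le0$ and $b\ge G$. At most one hull of a given set meets $[1,G]$, so

$$Z_{[a,b]}=Z_{[a,0]}Z_{[G+1,b]}+\sum_{I=[t',t]}W_I\,Z_{[a,t'-G-1]}\,Z_{[t+G+1,b]},$$

where the sum is over the intervals $I\subset[a,b]$ that meet $[1,G]$. Divide by $Z_{[a,0]}Z_{[1,b]}$. The first term is then within $4\varrho G$ of one. In the term for $I$, at most $|I|+2G$ dates have been removed, and at most $\ell+G$ intervals of length $\ell$ meet $[1,G]$. The sum is therefore bounded by

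$$\frac{e\varrho}{4G}\sum_{\ell\ge1}(\ell+G)e^{-\ell/(2G)}\le\frac{e\varrho}{4G}\cdot6G^2\le5\varrho G.$$

Hence $|Z_{[a,b]}/(Z_{[a,0]}Z_{[1,b]})-1|\le9\varrho G=e^{-\lambda(G)}$. Since $\lambda$ is nondecreasing, this gives the $\psi$-mixing bound at lags $g\le G$. Larger lags are covered by $G$-dependence.

*Tails.* The mean is $\int x\,a_{\{0\}}(x)\varphi(x)dx\in[-1,1]$. Any $G$ consecutive dates have density at most $(1+\varrho)^G\le2$. A linear form in these dates with a unit coefficient vector thus exceeds $v$ in absolute value with probability at most $4e^{-v^2/2}$. After centering, it is sub-Gaussian with an absolute constant. Now split $\mathbb Z$ into blocks of length $G$. The odd blocks are mutually independent, and so are the even blocks. The Cauchy-Schwarz inequality gives Assumption 1(b). ■

### A.3 Representing an imaginary alpha

**Lemma 2** *Let $\eta=H^{-1/2}$. There are a number $R\le e^{CT/H}$, a probability measure $\Lambda$, phases $\vartheta_\omega$, and stationary laws $Q_\omega$ such that*

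$$\prod_{t=1}^Te^{\mathrm i\eta x_t+\eta^2/2}=R\int e^{\mathrm i\vartheta_\omega}Z_\omega(x)\,\Lambda(d\omega),\qquad x\in\mathbb R^T.\tag{8}$$

*Here $Z_\omega$ is the density of $Q_\omega$ on $[1,T]$ relative to independent standard normals. Each $Q_\omega$ is finitely dependent and has a mean $d_\omega\in[-1,1]$. After centering, it satisfies Assumption 1 in the $\psi$-mixing form.*

*Proof.* Let $u(x)=e^{\mathrm i\eta x+\eta^2/2}-1$ and $u_S=\prod_{t\in S}u(x_t)$. Then $\int u\varphi=0$, $|u|\le3$, and $|1+u|=e^{\eta^2/2}$.

The left side of (8) equals $\sum_{S\subset[1,T]}u_S$. It suffices to write this sum as an integral of admissible densities against a complex measure with total variation at most $e^{CT/H}$. The polar decomposition of that measure then gives (8). The term $S=\emptyset$ is the density of independent standard normals.

Suppose first that $H<2$. Use independent variables with density $(1+y\operatorname{Re}(\zeta u))\varphi\le2\varphi$, where $|y|\le1/3$ and $|\zeta|=1$. In their joint relative density, the coefficient of $y^N\zeta^N$ is $2^{-N}\sum_{|S|=N}u_S$. By (F3) and Fourier inversion in $\zeta$, a total variation of $(T+1)18^T$ suffices. From now on, $H\ge2$.

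*Step 1: the scales.* Let $G_0$ be the largest integer in $[1,T]$ with $\sum_{g=G_0}^T1/\lambda(g)\ge H/2$. Maximality gives $H_{G_0}>H/2$, so (7) implies

$$\log(2G_0)/G_0\le C/H.\tag{9}$$

Consider the scales $G_j=2^jG_0\le T$. Since $\lambda$ is nondecreasing, $\sum_jG_j/\lambda(G_j)\ge H/2$.

*Step 2: every set has a cheap scale.* For nonempty $S\subset[1,T]$, let $N_j(S)$ be its number of $G_j$-clusters. Then

$$\sum_jG_jN_j(S)=\sum_jG_j+\sum_{\text{gaps }g}\ \sum_{j:G_j<g}G_j\le4T.$$

Comparing this with the last inequality of Step 1, we see that some $j$ satisfies

$$\lambda(G_j)N_j(S)\le8T/H.\tag{10}$$

Take the smallest such $j$. Define the *type* of $S$ as $(j;N_0,\dots,N_j;\ell)$, where $\ell$ is the total length of the hulls of its $G_j$-clusters. Because $j$ is the smallest solution of (10), every set with the same $N_0,\dots,N_j$ is assigned the same $j$.

We have $1\le N_l\le1+T/G_l$ for each $l$. The number of types is thus at most $T^2e^{2T/G_0}$, which is at most $e^{CT/H}$ by (7) and (9). It remains to represent the sum of $u_S$ over the sets of one type. Fix a type, and write $G=G_j$ and $N=N_j$.

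*Step 3: processes for this type.* Let $\kappa=\eta^2/2+\log(18e^3G_0^2)/G_0$. By (9), $\kappa\le C/H$. Take $y$ real, and take $\zeta,v,w_0,\dots,w_{j-1}$ on the unit circle. For a $G$-cluster $\Gamma$ with hull $I$, set

$$a_\Gamma=y\operatorname{Re}\Big[\zeta\,v^{|I|}e^{-\kappa|I|}\,u_\Gamma\prod_{l<j}w_l^{N_l(\Gamma)}\Big].$$

We claim that

$$\Big|\sum_{\Gamma\text{ with hull }I}u_\Gamma\prod_{l<j}w_l^{N_l(\Gamma)}\Big|\le9\,e^{\eta^2|I|/2}\,(18e^2G_0^2)^{|I|/G_0}.\tag{11}$$

Up to the unimodular factor $\prod_lw_l$, this is a sum over all subsets of $I$ that contain its endpoints. Each gap $g$ of a subset carries the weight

$$\chi(g)=\mathbf 1\{g\le G\}\prod_{l<j:\,G_l<g}w_l.$$

We have $|\chi|\le1$, and $\chi(g)=1$ for $g\le G_0$. Write $\chi=1+(\chi-1)$ and expand the product over gaps. Each term marks $p\le|I|/G_0$ gaps longer than $G_0$, and has a weight of modulus at most $2^p$.

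Fix the positions of the marked gaps and sum over the subsets that have them. At most $2p+2$ dates are forced to belong to the subset, and each contributes $u$. Dates inside marked gaps contribute $1$. Every other date is free and contributes $1+u$. With its weight, this sum has modulus at most $9\cdot18^pe^{\eta^2|I|/2}$.

The marked gaps are determined by their sets of left and right endpoints. For each of these two sets, the number of choices is at most

$$\sum_{p\le|I|/G_0}\binom{|I|}p\le G_0^{|I|/G_0}(1+1/G_0)^{|I|}\le(eG_0)^{|I|/G_0}.$$

This proves (11). It follows that $|W_I|\le9|y|e^{-|I|/G_0}$. Since $G\ge G_0$, Lemma 1 applies whenever $|y|\le y_0=e^{-\lambda(G)}/(324G^2)$.

*Step 4: extracting the type.* The density $Z_{[1,T]}$ is a polynomial in $y$ of degree at most $2T/G$. Its coefficient of $y^N$ collects the sets with $N$ clusters. Taking the Fourier coefficient of $\zeta^N$ then discards every term with a complex conjugate.

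The hull lengths and the counts $N_l$ for $l<j$ add up across $G$-clusters. Taking next the Fourier coefficient of $v^\ell\prod_{l<j}w_l^{N_l}$ therefore leaves exactly

$$2^{-N}e^{-\kappa\ell}\sum_{S\text{ of the given type}}u_S.$$

By (F3), the sum over the type is an integral of admissible densities with total variation at most

$$2^Ne^{\kappa T}3^{2T/G}y_0^{-N}\le\exp\Big(\kappa T+\frac{2T}G\log(1944G^2)+N\lambda(G)\Big).$$

The function $\log(1944G^2)/G$ decreases in $G$. By (9) and (10), the bound is at most $e^{CT/H}$. ■

### A.4 Proof of Proposition II.1

Let $p_\theta(r)=\prod_{t\le T}\varphi(r_t-\theta)$. Moving the line of integration from $\mathbb R$ to $\mathbb R+\mathrm i\eta$ gives, for any real $\xi$ and $\eta$,

$$\int e^{\mathrm i\xi\theta}\varphi(\theta)p_\theta(r)d\theta=e^{-\xi\eta+\eta^2/2}\int e^{\mathrm i(\xi-\eta)\theta}\varphi(\theta)p_\theta(r)\prod_{t=1}^Te^{\mathrm i\eta(r_t-\theta)+\eta^2/2}\,d\theta.\tag{12}$$

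Take $\eta=H^{-1/2}$ and $\xi=C_*/\delta_T$, so that $\xi\eta=C_*T/H$. Put $\tau=Re^{-\xi\eta+\eta^2/2}$. By Lemma 2 and (7), a large constant $C_*$ makes $\tau$ and $1/\xi$ as small as we wish, uniformly in $T$ and $\lambda$.

Define

$$b_1(\theta)=\cos(\xi\theta+\pi/4),\qquad b_2(\theta,\omega)=\tau\cos\big((\xi-\eta)\theta+\pi/4+\vartheta_\omega\big).$$

Insert (8) into (12), multiply by $e^{\mathrm i\pi/4}$, and take real parts:

$$\int b_1(\theta)\varphi(\theta)p_\theta(r)\,d\theta=\iint b_2(\theta,\omega)\varphi(\theta)p_\theta(r)Z_\omega(r-\theta)\,\Lambda(d\omega)\,d\theta.\tag{13}$$

The population $\Pi_\pm$ has two groups of funds.

- The first group has mass $\tfrac12\varphi(\theta)(1\pm\xi^{-s}b_1)\,d\theta$. Its funds have alpha $\theta$ and independent standard normal residuals.
- The second group has mass $\tfrac12\varphi(\theta)(1\mp\xi^{-s}b_2)\,d\theta\,\Lambda(d\omega)$. Its funds have returns $\theta+x_t$ with $x\sim Q_\omega$, so their alpha is $\theta+d_\omega$.

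Both measures are nonnegative. By (13), the oscillating terms cancel in the density of returns. Hence both have total mass one and generate the same returns.

The skill densities are mixtures of translates, by at most one, of the displayed functions of $\theta$. Their fourth moments and their derivatives up to order $s$ are thus bounded by constants that depend only on $s$. So $\Pi_\pm\in\mathcal M_s$.

Finally, uniformly in $x$ and with absolute constants,

$$\phi_+(x)-\phi_-(x)=\xi^{-s}\big[\varphi(x)\cos(\xi x+\pi/4)+O(\tau)\big],$$

$$\Phi_+(x)-\Phi_-(x)=\xi^{-s-1}\big[\varphi(x)\sin(\xi x+\pi/4)+O(\tau+1/\xi)\big].\tag{14}$$

For (14), integrate by parts twice in the first group and once in the second, using $\xi-\eta\ge\xi/2$. The three inequalities follow by evaluating at $x=0$ and by integrating the absolute value of (14) over $[0,1]$. ■

### A.5 Lower bounds in Propositions II.2 and II.3

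Proposition II.1 and (F4) give the terms in $\delta_T$.

For the terms in $(T\log n)^{-1/2}$, take independent standard normal residuals and the two skill densities

$$\varphi(\theta)\Big[1\pm\tfrac12\xi^{-s}\big(\cos(\xi\theta+\pi/4)-e^{-\xi^2/2}/\sqrt2\big)\Big],\qquad\xi=C_*\sqrt{T\log n}.$$

Apply (12) with $\eta=\xi/(T+1)$ and integrate the modulus over $r$. The two return densities are within $2e^{-\xi^2/(2T+2)}$ in $L^1$, which is at most $1/n$ for large $C_*$. The two panels are therefore within total variation distance $1/2$.

As in (14), the cdfs differ by at least $c\xi^{-s-1}$, both at zero and in $L^1$. The densities differ by at least $c\xi^{-s}$ at zero. Now apply (F4).

The term $n^{-1/2}$ follows from (F4) with the skill distributions $N(0,1)$ and $N(n^{-1/2},1)$. ■

### A.6 Bias and variance of the estimator

We first check that the windows of Section II.C.2 fit in the sample. Since $\lambda(T)\ge T/H\ge160k$, we have $g_J\le T$. Also, $g_j-1$ is the number of lags $g$ with $\lambda(g)<40\cdot2^j$. The number of skipped dates is therefore

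$$k\sum_{j=0}^J2^{-j}(g_j-1)\le k\sum_{g\le T}\ \sum_{j:\,2^j>\lambda(g)/40}2^{-j}\le80kH\le T/2.$$

The pilot and the $k-1$ blocks use at most $2kL\le T/2$ further dates.

In this subsection we condition on the pair $(m,P)$ of a fund, and we write $\mu=(m-x)/A$. Assumption 1(b) gives

$$P(|\tilde m-m|\ge vA)\le2e^{-50kv^2},\qquad v\ge0.\tag{15}$$

**Lemma 3** *Let $f$ be entire and real on $\mathbb R$, with $|f(z)|\le e^{|\operatorname{Im}z|/h}$. For an interval $U\subset[x-A,x+A]$, let $D=\mathbf 1\{\tilde m\in U\}(\hat f_x-f(m))$. Then*

$$|ED|\le Ce^{-k-\mu^2},\qquad ED^2\le Ce^{10k-\mu^2}.$$

*Proof.* Write the block variables as $Y_b=\mu+\nu_b$. By Assumption 1(b), $E\exp(\sum a_b\nu_b)\le\exp(\sum a_b^2/2)$. Summing over signs gives $E\exp(4\sum|\nu_b|)\le(2e^8)^p$ for any $p$ blocks. Since $1+|Y_b|\le(1+|\mu|)e^{|\nu_b|}$,

$$\Big\|\prod_{b=1}^p(1+|Y_b|)\Big\|_4\le\big(9(1+|\mu|)\big)^p.$$

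Equation (5) gives $1+|M_{j+1}|\le(1+|M_j'|)(1+|Y|)(1+|M_j''|)$. Hence $1+|M_j|\le2^{2^j}\prod_b(1+|Y_b|)$, where the product is over the $2^j-1$ blocks of the window. Both $M_j$ and $(1-zY)M_j''$ thus have $L^4$ norm at most $(18(1+|\mu|))^{2^j}$.

On the circle in (6), $|f(x+A/z)|\le e^{32A/h}=e^k$. Consequently,

$$\|\hat f_x\|_4\le\big(49(1+|\mu|)\big)^k.\tag{16}$$

*Case $|\mu|\le2$.* Let $e_j=1-(1-z\mu)EM_j$. Apply (F1) with $q=4$ at the two gaps around the middle block, and use $54^2\le e^8$:

$$\big|E[M_j'(1-zY)M_j'']-(1-z\mu)(EM_j)^2\big|\le64\,e^{-20\cdot2^j}\,54^{2^{j+1}}\le64\,e^{-12\cdot2^j}.$$

By (5), it follows that $|e_{j+1}|\le|e_j|^2+128e^{-12\cdot2^j}$. Since $|e_0|=|z\mu|\le1/16$, induction gives $|e_j|\le\tfrac12e^{-2^{j+1}}$. Therefore

$$\big|EM_J(z)-(1-z\mu)^{-1}\big|\le e^{-2k}.$$

By Cauchy's formula, the average of $f(x+A/z)/(1-z\mu)$ over the circle equals $f(m)$. Hence $|E\hat f_x-f(m)|\le e^{-k}$.

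By (16), $\|\hat f_x\|_4\le e^{5k}$. By (F1), the covariance between $\hat f_x$ and $\mathbf 1\{\tilde m\in U\}$ is at most $8e^{-20k}e^{5k}\le e^{-k}$ in absolute value. Thus $|ED|\le2e^{-k}$ and $ED^2\le4e^{10k}$.

*Case $|\mu|>2$.* By (15) with $v=|\mu|/2$, we have $P(\tilde m\in U)\le2e^{-12.5k\mu^2}$. By (16), $\|\hat f_x-f(m)\|_4\le2e^{1.25k\mu^2}$. The Cauchy-Schwarz inequality bounds both $E|D|$ and $ED^2$ by $6e^{-3k\mu^2}\le6e^{-k-\mu^2}$. ■

### A.7 Upper bounds in Propositions II.2 and II.3

Let $k^*=\min\{T/(160H),(\log n)/40\}$. When $k^*\ge1$, let $k$ be the largest power of two not exceeding $k^*$. Then $h\asymp\delta_{n,T}$.

*Proposition II.2.* If $k^*<1$ or $n<T$, the claimed rate is at least $cT^{-1/2}$, and the empirical cdf of the sample alphas $\bar r_i$ suffices. Indeed, the empirical cdf of the true alphas has expected error at most $Cn^{-1/2}$ in both losses, by the fourth-moment bound. Replacing $m_i$ by $\bar r_i$ adds at most $E|\bar r-m|\le B/\sqrt T$ to the integrated error. On $\mathcal M_0$, it adds at most $2Ee^{-Tm^2/(2B^2)}\le C/\sqrt T$ to the error at zero.

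Now suppose $k^*\ge1$ and $n\ge T$. Let $\mathcal K$ be the cdf with density proportional to $(\sin(v/4)/v)^4$. By (F2), Lemma 3 applies to $f(m)=\mathcal K((x-m)/h)$. The function $\bar{\mathcal K}(v)=|\mathcal K(v)-\mathbf 1\{v\ge0\}|$ is integrable. Define

$$\hat\Phi(x)=\frac1n\sum_{i=1}^n\Big[\mathbf 1\{\tilde m_i<x-A\}+\mathbf 1\{|\tilde m_i-x|\le A\}\,\hat f_{x,i}\Big],\qquad\hat\pi=1-\hat\Phi(0).$$

Let $V(x)$ be one bracketed term minus $\mathbf 1\{m\le x\}$. It is the sum of three parts:

- the variable $D$ of Lemma 3, with $U=[x-A,x+A]$;
- the smoothing error $\mathbf 1\{\tilde m\in U\}(f(m)-\mathbf 1\{m\le x\})$;
- a term bounded by one that vanishes unless $|\tilde m-m|\ge A(1+|\mu|)$.

Use Lemma 3 and (15), and then average over the population:

$$|EV(x)|\le Ce^{-k}Ee^{-\mu^2}+E\bar{\mathcal K}\big((x-m)/h\big),\qquad EV(x)^2\le Ce^{10k}Ee^{-\mu^2}.$$

On $\mathcal M_0$, these two bounds are at most $C(Ae^{-k}+h)\le Ch$ and $Ce^{10k}A$, respectively.

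On $\mathcal M$, the integral of the first bound over $x$ is at most $Ch$. For the second, the Cauchy-Schwarz inequality gives

$$\int(Ee^{-\mu^2})^{1/2}dx\le\Big(\pi\int(1+x^2)\,Ee^{-\mu^2}dx\Big)^{1/2}\le C\sqrt A.$$

In both cases, the risk is at most $C\big(n^{-1/2}+h+e^{5k}\sqrt{A/n}\big)$. We have $e^{5k}\le n^{1/8}$, $A\le C\sqrt{(\log n)/T}$, and $n\ge T$. The last term is therefore at most $Cn^{-1/8}(\log n)^{1/4}T^{-1/2}\le C(T\log n)^{-1/2}$. ■

*Proposition II.3.* Let $K$ be a real even kernel whose Fourier transform is smooth, supported in $[-1,1]$, and equal to one near zero. It integrates to one, and all its higher moments vanish. Let $\mathcal K(v)=\int_{-\infty}^vK$. By (F2), Lemma 3 applies, up to a constant factor, to $f(m)=K(-m/h)$ and to $f(m)=\mathcal K(-m/h)$.

Partition $\mathbb R$ into intervals of length $2A$. For each fund, use $\hat f_x$ with $x$ the center of the interval that contains $\tilde m$. The sum of $e^{-\mu^2}$ over all centers is bounded. By Lemma 3, the average across funds estimates $Ef(m)$ with expected error at most $C(e^{-k}+e^{5k}n^{-1/2})\le Ce^{-k}$.

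The hypothesis gives $k\ge(s+1)\log(2T)$, and $h\ge c/T$. Hence $e^{-k}\le Ch^{s+1}$. By Taylor's theorem,

$$h^{-1}EK(-m/h)=\phi(0)+O(h^s),\qquad E\mathcal K(-m/h)=\Phi(0)+O(h^{s+1}).$$

Both upper bounds follow. ■

### A.8 Proof of Proposition II.4

In this subsection, constants may also depend on $F$ and $p$.

(i) Take $p$ blocks of length $\lfloor T/(2p)\rfloor$, separated by gaps of the same length. Write their mean returns as $\bar r_l=m+\nu_l$ for $l=0,\dots,p-1$. Let $\hat F$ be the average across funds of

$$X=\sum_{j=0}^{p-1}\frac{F^{(j)}(\bar r_0)}{j!}\prod_{l=1}^j(\bar r_l-\bar r_0).$$

Expand each factor as $\nu_l-\nu_0$. By Taylor's theorem, the terms that involve only $\nu_0$ sum to $F(m)+O(|\nu_0|^p)$. Split $F'(\bar r_0)\nu_1$ into $F'(m)\nu_1$, which has mean zero, and $(F'(\bar r_0)-F'(m))\nu_1$.

The latter, like all remaining terms, has the form $W\nu_l$ with $l\ge1$. Here $W$ depends only on earlier blocks, and $\|W\|_q\le C_qT^{-1/2}$ for every $q$. Applying (F1) conditionally on $(m,P)$, and using $p\ge2+2\gamma$, we get

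$$|E[X-F(m)]|\le C_qT^{-1-\gamma+2\gamma/q}.$$

Since $|F'(m)|\le C(1+|m|)$, we also have $E(X-F(m))^2\le C/T$. Any $q>\max\{2,4\gamma/\epsilon\}$ gives the claim.

(ii) Let $v=e^{-\lambda(T)}/(4T)$. Consider Gaussian residuals with autocovariance $\mathbf 1\{g=0\}+v\mathbf 1\{|g|<T\}$. Their covariance operator is within $2vT\le1/2$ of the identity. The process therefore exists and satisfies Assumption 1(b).

The correlation between a linear form in the past and a linear form in the future is at most $4vT=e^{-\lambda(T)}$. For a Gaussian process, the supremum of these correlations bounds the strong mixing coefficient (Kolmogorov and Rozanov (1960)). The process is also $(T-1)$-dependent, so Assumption 1(a) holds.

These residuals with $m\sim N(x_0,1)$ generate the same returns on $[1,T]$ as independent standard normal residuals with $m\sim N(x_0,1+v)$. The two values of $E[F(m)]$ differ by $\tfrac v2(F''*\varphi)(x_0)+o(v)$.

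The function $F''*\varphi$ is real analytic, and it is not identically zero because $F$ is not affine. It is therefore nonzero at some $x_0\in[-1,1]$. Since $v\asymp T^{-1-\gamma}$, (F4) completes the proof. ■
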